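# How Many Unlabeled Samples Do Common Spatial Patterns Need? Sharp Thresholds for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kurtosis maximization yields common spatial pattern (CSP) filters without labels when the data distribution is known exactly. We ask how many samples are needed to recover the labels themselves without error, so that blind and supervised processing of a training set coincide. The data are $n$ independent samples in $p$ channels, drawn from two equiprobable zero-mean Gaussian classes with unknown covariances. If the CSP eigenvalues have a limiting distribution with no mass at one, the critical value of $n/p$ is the fraction of eigenvalues on the less populated side of one. Above it, a polynomial-time algorithm recovers all labels with probability tending to one, for every pair of covariances with that spectrum. Below it, no method beats chance for the worst such pair. Methods invariant to channel mixing need $n>p$. For balanced classes and a bounded spectrum symmetric under inversion, we determine the critical constant $b$ for these methods in the window $n=p+b\sqrt{p\log p}$.**

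***Index Terms*—Common spatial patterns, kurtosis, Gaussian mixtures, exact recovery, sample size.**

## I. Introduction

The CSP method extracts spatial filters along which two classes of brain signals differ most in power [1]. Martín-Clemente, Olias, Cruces and Zarzoso [2] showed that the extreme filters can be found without labels by maximizing the kurtosis. Their theorem concerns population moments. It does not say how long a recording must be before the labels become dispensable.

The present work answers this question for independent Gaussian samples. The answer comes from a set that the analysis in [2] discards: the *minimizers* of the kurtosis, along which both classes have the same variance. Let $\nu$ be the largest dimension of a linear subspace inside this set. With $\nu$ samples, nothing can be learned about the labels in the worst case. With slightly more, and enough eigenvalues away from one, all labels can be recovered in polynomial time. For methods invariant to channel mixing the threshold moves up to $p$, and we find its second-order term for symmetric spectra.

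Several earlier works cluster Gaussians by their covariances. Kernel methods operate with $n$ proportional, or nearly proportional, to $p$ [3], [4], under conditions tied to the Euclidean geometry of the channels. Guarantees for arbitrarily conditioned covariances use polynomially many samples [5], [6], or order $p^2\log^5p$ for separation in relative Frobenius norm [7]. The results in [6], [7] also allow outliers and more classes, which ours do not. Closest in method is [8], which applies a Max-Cut program and sign iterations to the hat matrix, for classes that differ in their *means*. We know of no earlier result that locates either threshold found here.

We borrow the analysis of semidefinite programs through Grothendieck's inequality from [9]. Converses based on exchanging two labels appear in [10] and, with unknown geometry, in [11].

Section II states the problem and Section III derives an algorithm from the kurtosis. Sections IV and V give the two thresholds, and Section VI concludes. All proofs are in the Appendices.

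## II. Common Spatial Patterns and Label Recovery

Let $X$ be a $p\times n$ matrix with independent columns $X_j$. Column $j$ has law $\mathcal N(0,\Sigma_1)$ if $z_j=1$ and $\mathcal N(0,\Sigma_2)$ if $z_j=-1$. The labels $z$ and the positive definite covariances are unknown. The classes have sizes $n_1=\pi_1n$ and $n_2=\pi_2n$, with $\pi_1,\pi_2\ge\pi_0>0$ and $\pi_0$ known. Unless stated otherwise, $c,C$ denote positive constants that depend only on $\pi_0$. The symbol $\|\cdot\|$ is the operator norm, and $n\geq2$.

The CSP criterion is $R(\boldsymbol a)=\boldsymbol a^\top\Sigma_1\boldsymbol a/\boldsymbol a^\top\Sigma_2\boldsymbol a$. The generalized eigenvalues $R_1,\dots,R_p$ of $(\Sigma_1,\Sigma_2)$ form the *CSP spectrum*. Put

$$\delta_i=\frac{R_i-1}{R_i+1},\qquad D=\sum_{i=1}^p\delta_i^2 .$$

A method achieves *exact recovery* if it outputs $z$ or $-z$. Any supervised procedure, including CSP and its regularized variants, can then be run on the true partition of the data.

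## III. From the Kurtosis to a Blind Labeling Criterion

Assume $n>p$, and write $k=n-p$ and $q=\min(p,k)$. The hat matrix $H=X^\top(XX^\top)^{-1}X$ is the Gram matrix of the whitened samples. For a unit vector $y$ in its range, $\sum_jy_j^4=\max_{|s|=1}(\sum_js_jy_j^2)^2$. Hence the sample kurtosis satisfies

$$\max_{\boldsymbol a}\hat\kappa(\boldsymbol a)=n\max_{|s|=1}\|H\operatorname{diag}(s)H\|^2. \tag{1}$$

When $s$ is a label vector, $H\operatorname{diag}(s)H$ has as eigenvalues the values $\delta_i$ computed from the two class scatter matrices. So kurtosis maximization searches for the real-valued labels that give the best *single* CSP filter.

Taking for $s$ a coordinate vector shows that (1) is at least $p^2/n$, whereas the population kurtosis is at most $3/\pi_0$. For $n=o(p^2)$, the maximum is therefore an artifact, a phenomenon known as overlearning [12].

We use *all* the eigenvalues instead, by replacing the operator norm with the Frobenius norm. Define

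$$G=H-\tfrac pnI,\qquad J=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad N=J(G\circ G)J,$$

where $\circ$ is the entrywise product. For a balanced sign vector $s$, we have $s^\top Ns=\|H\operatorname{diag}(s)H\|_F^2-p^2/n$. Algorithm 1 is designed to make this quadratic form large.

**Algorithm 1** (Blind labeling)

1. Let $\zeta=C_1\sqrt{q\log n}/n$, with $C_1$ as in Lemma 2. If two consecutive values in the sorted list of the $H_{jj}$ differ by more than $2\zeta$, split the samples there and stop.
2. Maximize $\operatorname{tr}(NY)$ over $Y\succeq0$ with unit diagonal, to additive accuracy 1. Let $s$ be the sign vector of a leading eigenvector of $Y$.
3. Repeat $s\leftarrow\operatorname{sign}(Ns)$ for $\lceil\log_2n\rceil$ iterations and output $s$.

*Proposition 1:* There is a constant $C_*$ such that, if

$$\Delta:=\Big(\frac kn\Big)^2D\ \ge\ C_*\Big(\log n+q\sqrt{\frac{\log n}{n}}\Big), \tag{2}$$

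then Algorithm 1 achieves exact recovery with probability at least $1-C/\Delta^2$.

No bound on the $R_i$ or on the condition numbers is required. What matters below is that $k$ may be far smaller than $p$. If $D$ is proportional to $p$ and $n\le 2p$, a surplus $k$ of order $\sqrt{p\log p}$ is enough.

## IV. The Threshold for Arbitrary Methods

The kurtosis is minimal exactly where $R(\boldsymbol a)=1$ [2, App. A]. By Sylvester's law of inertia, the largest subspace on which $\boldsymbol a^\top(\Sigma_1-\Sigma_2)\boldsymbol a$ vanishes has dimension

$$\nu=p-\max\big(\#\{i:\delta_i>0\},\ \#\{i:\delta_i<0\}\big).$$

For $0<\xi<1$, define $\nu_\xi$ in the same way by counting the $\delta_i\ge\xi$ and the $\delta_i\le-\xi$.

*Theorem 1:* Fix any CSP spectrum.

(a) Let $n\le\nu$ and let the labels be independent fair signs. For every method $\hat z$ and every $\varepsilon>0$, there are covariances with this spectrum for which $\mathrm E|\hat z^\top z|/n\le n^{-1/2}+\varepsilon$.

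(b) Let $\min(n,p)\ge\nu_\xi+C\xi^{-2}n^{3/4}\sqrt{\log n}$. For all covariances with this spectrum, Algorithm 1 applied to the first $\min(p,\,n-\lceil n^{3/4}\rceil)$ channels achieves exact recovery with probability at least $1-C/\sqrt n$.

*Corollary 1:* Let the labels be independent fair signs, let $p\to\infty$, and let $n/p\to\alpha\in(0,\infty)$. Suppose that the empirical distribution of the $\delta_i$ converges to a law $\mu$ with $\mu(\{0\})=0$, and put

$$\alpha_*=\min\{\mu(\delta>0),\ \mu(\delta<0)\}.$$

If $\alpha>\alpha_*$, exact recovery is achieved in polynomial time with probability tending to one, uniformly over the covariances. If $\alpha<\alpha_*$, every method has vanishing correlation with the labels for some covariances with the given spectra.

Under these assumptions, any ratio above one half suffices. If 90% of the eigenvalues exceed one, the critical ratio is $0.1$.

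The lower bound is a worst-case statement. It mixes $\nu$ uninformative sources so strongly into the other channels that, with $n\le\nu$ samples, their leakage cannot be estimated and removed.

## V. The Threshold for Invariant Methods

Call a method *invariant* if its output is unchanged when $X$ is replaced by $AX$ with $A$ invertible. Algorithm 1 on all channels is invariant, and so are the projected signals of maximal kurtosis, up to scale.

An invariant method sees only the kernel of $X$. For $n\le p$ this kernel is almost surely trivial, and the method learns nothing. In the setting of Corollary 1, invariance therefore at least doubles the critical sample size. This is another instance of the classical fact that procedures invariant under the full linear group need not be minimax [13].

The next result gives the exact surplus that invariant methods need.

*Theorem 2:* Let $z$ be uniform among balanced label vectors. Suppose that the CSP spectrum is symmetric under $R\mapsto1/R$, that $\max_i|\delta_i|$ stays bounded away from one, and that $D/p\to\omega>0$. Let $n=p+(b+o(1))\sqrt{p\log p}$ with $b>0$ fixed, and put

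$$b_*=\frac{2\sqrt{1-\omega}}{\omega}.$$

(a) If $b>b_*$, Algorithm 1 achieves exact recovery with probability tending to one.

(b) If $b<b_*$, every invariant method achieves it with probability tending to zero, even with knowledge of the spectrum and unlimited computation.

For example, let half the eigenvalues equal $4$ and half equal $1/4$. Then $\omega=9/25$. Arbitrary methods need about $p/2$ samples, and invariant methods need about $p+\frac{40}9\sqrt{p\log p}$.

In this window, any balanced labeling makes $p-k$ of the sample CSP eigenvalues equal to $0$ or $\infty$. The true labels are identified from the remaining $k$ eigenvalues, which are more dispersed than chance by a factor $1/(1-\omega)$ in mean square.

## VI. Conclusions

For two Gaussian classes, the maximizers of the kurtosis give the CSP filters, while its minimizers determine, in the setting of Corollary 1, how many samples can replace the labels. The results are theoretical and have not been tested on recordings. Extending the recovery guarantees to elliptical or temporally correlated data remains open.

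## Appendix A: The Criterion at the True Labels

Let $\Pi$ be the diagonal projector onto the first class. Put $d=Jz/2$, $Z=\operatorname{diag}(d)=\Pi-\pi_1I$, $Q=I-H$, $h=p/n$ and $\bar h=k/n$. Define

$$\theta=\operatorname{tr}(HZ),\quad \Gamma=d^\top Nd=\operatorname{tr}(GZGZ),\quad v=\operatorname{tr}(H\Pi Q\Pi),\quad F=\operatorname{tr}(QZQZ).$$

From $Z^2=\pi_1\pi_2I+(\pi_2-\pi_1)Z$ and $G=\bar hH-hQ$ we obtain

$$\Gamma=\pi_1\pi_2\frac{pk}n+(\pi_2-\pi_1)(\bar h-h)\theta-v=F-\pi_1\pi_2\frac{k^2}n+2(\pi_2-\pi_1)\bar h\theta. \tag{3}$$

*Lemma 1:* Under (2), with probability at least $1-C/\Delta^2$, either $|\theta|\ge ck$ or $\Gamma\ge c\Delta$.

*Proof:* Since $D\le p$, both $q$ and $k^2/p$ are at least $\Delta\geq C_*\log n$. By invariance, take $\Sigma_1=\operatorname{diag}(R_i)$ and $\Sigma_2=I$, so that the rows $x_i$ of $X$ are independent.

Let $K_i$ be the $(k+1)$-dimensional kernel of $X$ with row $i$ deleted, and let $Q_i$ be its projector. Let $B_i$ and $Z_i$ be the compressions of $\Pi$ and $Z$ to $K_i$. Given the other rows, $y=Q_ix_i$ is Gaussian on $K_i$ with covariance $S=R_iB_i+I-B_i$. With $w=y/|y|$, we have $Q=Q_i-ww^\top$, and so

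$$\theta=-\operatorname{tr}Z_i+w^\top Z_iw,\qquad F=\|Z_i\|_F^2-2w^\top Z_i^2w+(w^\top Z_iw)^2. \tag{4}$$

*Step 1: Fluctuations.* By (4), changing one row changes $\theta$ by at most one. Write $\bar\theta=\mathrm E\theta$. The bounded differences inequality [14] gives $|\theta-\bar\theta|\le\pi_0k/12$ with probability at least $1-n^{-3}$. If $|\bar\theta|\ge\pi_0k/6$, the lemma follows. Assume the contrary from now on.

Then, except with probability $n^{-3}$, both $\operatorname{tr}B_i$ and $\operatorname{tr}(I-B_i)$ are at least $ck$. In that case, after scaling $S$ to norm one, at least $ck$ of its eigenvalues exceed $c$. For symmetric $A$, put $m=\operatorname{tr}(SA)/\operatorname{tr}S$, so that $\|A-mI\|_F\le C\|A\|_F$. With $g$ standard Gaussian,

$$w^\top Aw-m=\frac{g^\top S^{1/2}(A-mI)S^{1/2}g}{g^\top Sg}.$$

The numerator is centered and has fourth moment at most $C\|A\|_F^4$. Also $\mathrm E(g^\top Sg)^{-4}\le Ck^{-4}$. Hence $w^\top Aw$ has conditional variance at most $C\|A\|_F^2/k^2$.

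Apply this to (4), using $\|Z_i\|\le1$ and $\|Z_i\|_F^2\le F+2$. The Efron–Stein inequality [14] and (3) show that

$$\operatorname{Var}\theta,\ \operatorname{Var}v,\ \operatorname{Var}\Gamma\ \le\ C\frac p{k^2}(\mathrm EF+1)\ \le\ Ck. \tag{5}$$

*Step 2: Two exact identities.* Let $u$ be a uniform unit vector in $K_i$. Put

$$\beta_i=u^\top B_iu,\qquad \gamma_i=u^\top B_i(I-B_i)u,\qquad \psi_R(\beta)=\frac{R\beta}{R\beta+1-\beta}.$$

The $i$th column of the pseudoinverse of $X$ is $y/|y|^2$. Thus $\operatorname{tr}(H\Pi)$ is the sum over $i$ of $x_i^\top\Pi y/|y|^2$. Given the other rows, Gaussian regression gives $\mathrm E[Q_i\Pi x_i\mid y]=R_iB_iS^{-1}y$. Substituting $y=S^{1/2}g$ yields

$$\mathrm E\operatorname{tr}(H\Pi)=\sum_i\mathrm E\,\psi_{R_i}(\beta_i). \tag{6}$$

Now multiply the columns of the first class by $e^{t/2}$. This replaces $R_i$ by $e^tR_i$ and each eigenvalue $\lambda$ of $B_i$ by $\psi_{e^{-t}}(\lambda)$. The derivative of $\operatorname{tr}(H\Pi)$ at $t=0$ is $v$. Differentiating (6) gives

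$$\mathrm Ev=\sum_i\mathrm E\left[\psi_{R_i}(\beta_i)\big(1-\psi_{R_i}(\beta_i)\big)\Big(1-\frac{\gamma_i}{\beta_i(1-\beta_i)}\Big)\right]. \tag{7}$$

The derivatives are bounded because $0\le\gamma_i\le\beta_i(1-\beta_i)$, which justifies the differentiation.

*Step 3: The mean of $\Gamma$.* Put $\bar v=\mathrm Ev$ and $\bar\beta=\pi_1-\bar\theta/k$. We have $\operatorname{tr}B_i=\pi_1k-\theta+O(1)$ and $\operatorname{tr}B_i(I-B_i)=v+O(1)$. Given $B_i$, the variables $\beta_i$ and $\gamma_i$ have variance $O(1/k)$. By (5), the difference $(\beta_i,\gamma_i)-(\bar\beta,\bar v/k)$ thus has mean and mean square $O(1/k)$.

The integrands in (6) and (7) lie in $[0,1]$. Their first two derivatives are bounded near $(\bar\beta,\bar v/k)$, uniformly in $R_i$. Define

$$\rho_i=\psi_{R_i}(\bar\beta),\quad v_1=\sum_i\rho_i(1-\rho_i),\quad v_2=k\bar\beta(1-\bar\beta),\quad \eta=\bar v/v_2.$$

Taylor's formula gives

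$$\sum_i(\rho_i-\pi_1)=\bar\theta+O(p/k),\qquad \bar v=(1-\eta)v_1+O(p/k). \tag{8}$$

Concavity gives $\eta\le1$. Since $v_1\le p/4$ and $v_2\ge ck$, the second relation in (8) implies $1-\eta\ge c\bar h$. By the Cauchy–Schwarz inequality,

$$\bar h^2v_1+h^2v_2=\bar v\Big(\frac{\bar h^2}{1-\eta}+\frac{h^2}\eta\Big)+O(1)\ge\bar v-C.$$

Let $\Omega=\sum_i(\rho_i-\pi_1)^2$. Expand $v_1$ and $v_2$ about $\pi_1$ and use (8) and (3). The constant and linear terms cancel, leaving

$$\mathrm E\Gamma\ge\bar h^2\Omega+h^2\bar\theta^2/k-C.$$

Next, $|\psi_{R_i}(\pi_1)-\pi_1|\ge\pi_1\pi_2|\delta_i|$ and $|\psi_{R_i}(\pi_1)-\rho_i|\le C|\bar\theta|/k$. Therefore $cD\le\Omega+p\bar\theta^2/k^2$. If $p\ge k$, then $\bar h^2p\bar\theta^2/k^2\le h^2\bar\theta^2/k$. If $p<k$, then (8) gives $\bar\theta^2\le2p\Omega+C$. In both cases $\mathrm E\Gamma\ge c\Delta$, once $C_*$ is large.

Finally, (3) gives $\mathrm EF\le\mathrm E\Gamma+3k^2/n$. By (5), $\operatorname{Var}\Gamma\le C(\mathrm E\Gamma/\Delta+1)$, and Chebyshev's inequality completes the proof. ∎

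## Appendix B: Proof of Proposition 1

Let $P$ be whichever of $H,Q$ has rank $q$, so that $G=\pm(P-\frac qnI)$. Rotating the samples within each class preserves the law of $X$ and the values of $\theta$ and $\Gamma$. We may therefore fix $P_0=V_0V_0^\top$, with $V_0^\top V_0=I_q$, and take

$$V=OV_0,\qquad P=VV^\top,$$

where $O$ is Haar distributed on $SO(n_1)\times SO(n_2)$. We use two standard facts.

**(F1)** Let $u$ be a uniform unit vector in $\mathbb R^m$, with $cn\le m\le n$, and let $A$ be symmetric. Then $\operatorname{Var}(u^\top Au)\le2\|A\|_F^2/m^2$. By the Hanson–Wright inequality [15], with probability at least $1-n^{-6}$,

$$|u^\top Au-\operatorname{tr}A/m|\le C\big(\|A\|_F\sqrt{\log n}+\|A\|\log n\big)/n.$$

**(F2)** A function of $O$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$ [16, Thm. 5.17].

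For $1\le r\le n$, let $\mathcal U_r$ be the set of vectors in $\{0,\pm1,\pm2\}^n$ with at most $r$ nonzero entries. Put $L_r=\log(3n/r)$ and $\sigma_r^2=\min\{1,(q+r\log n)/n\}$.

*Lemma 2:* Let $q\ge\log n$ and let $n$ be large. For a suitable $C_1$, the following hold with probability at least $1-n^{-2}$.

(i) Each $H_{jj}$ is within $\zeta$ of its class average.

(ii) If $|\theta|\le n\zeta$ and $\Gamma\ge0$, then $N=\lambda dd^\top+W$, where $\lambda|d|^4=\Gamma+O(q\log n/n)$. Moreover, with $\Gamma'=\Gamma+q^2/n$, for all $r$ and all $u\in\mathcal U_r$,

$$|u^\top Wu|\le\frac{Cr}n\Big(\sigma_r^2L_r+\sigma_r\sqrt{\Gamma'L_r}+\frac{q^{3/2}\sqrt{\log n}}n\Big), \tag{9}$$

$$\|Wd\|_\infty\le\frac Cn\big(\log n+\sqrt{\Gamma'\log n}\big). \tag{10}$$

*Proof:* Part (i) is (F1) applied to the diagonal blocks of $P_0$.

Let $M=G\circ G$. Its mean is invariant under permutations within classes, so it is a block-constant matrix plus a diagonal matrix $\Lambda$. For $j\ne l$ in the same class, $\mathrm EG_{jj}^2\le C\zeta^2$ and $\mathrm EG_{jl}^2\le Cq/n^2$. Hence $\|\Lambda\|\le Cq\log n/n^2$. It follows that $\mathrm EN=\lambda dd^\top+J\Lambda J$ for some scalar $\lambda$, and $d^\top Nd=\Gamma$ gives its stated value.

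Fix $u\in\mathcal U_r$ with support $\mathcal S$. Put $\tilde u=Ju$ and $f=\|V^\top\operatorname{diag}(\tilde u)V\|_F$. Then

$$u^\top Nu=f^2-\frac{2q}n\sum_jP_{jj}\tilde u_j^2+\frac{q^2}{n^2}|\tilde u|^2,\qquad|\tilde u|^2\le4r. \tag{11}$$

Taking expectations gives $\mathrm Ef^2\le Cr\Gamma'/n$. By (i), the fluctuation of the middle term is covered by the last term of (9), as is the contribution of $\Lambda$.

Let $V_{\mathcal S}$ consist of the rows of $V$ indexed by $\mathcal S$. For a unit vector $x$, the function $|V_{\mathcal S}x|$ is 1-Lipschitz and has mean square at most $Cr/n$. By (F2) and a net of $5^q$ points,

$$\mathrm P(\|V_{\mathcal S}\|>C\sigma_r)\le n^{-10r}. \tag{12}$$

The matrix defining $f$ equals $V_{\mathcal S}^\top\operatorname{diag}(u_{\mathcal S})V_{\mathcal S}$ minus a fixed multiple of $I$. So $f$ is $C\sigma_r$-Lipschitz on the set where $\|V_{\mathcal S}\|\le C\sigma_r$. Extend it from that set to a function $\tilde f$ with the same Lipschitz constant and values in $[0,2\sqrt r]$. Then $|\mathrm E\tilde f^2-\mathrm Ef^2|\le4rn^{-10}$.

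We have $|\mathcal U_r|\le e^{3rL_r}$ and $rL_r\ge\log n$. By (F2), (12) and a union bound, simultaneously for all $r$ and $u$,

$$f=\tilde f,\qquad|\tilde f-(\mathrm E\tilde f^2)^{1/2}|\le C\sigma_r\sqrt{rL_r/n}.$$

Squaring and using (11) proves (9).

For (10), note that

$$(Md)_j=(PZP)_{jj}-\tfrac{2q}nd_jP_{jj}+\tfrac{q^2}{n^2}d_j.$$

Here $PZP=O(P_0ZP_0)O^\top$ has squared Frobenius norm at most $C\Gamma'$ and operator norm at most one. Apply (F1) and (i) to $Wd=J(Md-\mathrm EMd)+J\Lambda d$. ∎

*Lemma 3:* Let $N=\lambda dd^\top+W$ and $0<\gamma\le1$. Suppose that $z_j(Nz)_j\ge\gamma\lambda n$ for all $j$, and that $|u^\top Wu|\le\varepsilon\lambda nr$ for all $r$ and all $u\in\mathcal U_r$. If $0<\varepsilon\le c\gamma$ and $\varepsilon\lambda n^2\ge1$, then Steps 2–3 of Algorithm 1 return $\pm z$.

*Proof:* By polarization, $|u^\top Wu'|\le\varepsilon\lambda nr$ whenever $u,u'\in\{0,\pm1\}^n$ each have at most $r$ nonzero entries. Grothendieck's inequality [15] gives $|\operatorname{tr}(WY)|\le2\varepsilon\lambda n^2$ for every feasible $Y$. Comparing the computed $Y$ with $zz^\top$ yields

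$$\sum_{j,l}|d_j||d_l|(1-z_jz_lY_{jl})\le5\varepsilon n^2.$$

Hence $\|Y-zz^\top\|_F^2\le C\varepsilon n^2$. By the Davis–Kahan theorem [15], Step 2 makes at most $C\varepsilon n$ errors, up to a global sign.

Suppose that $s$ has $r$ errors, with $1\le r\le C\varepsilon n$. Every entry of $\lambda dd^\top(s-z)$ is at most $2\lambda r\le\gamma\lambda n/2$ in size. An index $j$ that is wrong after the update thus satisfies

$$-z_j(W(s-z))_j\ge\gamma\lambda n/2.$$

If there were $\lfloor r/2\rfloor+1$ such indices, summing over them would give $r\gamma\lambda n/4\le2\varepsilon\lambda nr$, which is false. So each iteration at least halves the number of errors, and $z$ is a fixed point. ∎

We now prove Proposition 1, working on the events of Lemmas 1 and 2. By (i), any split made in Step 1 is correct. The two class averages of $H_{jj}$ differ by $|\theta|/(\pi_1\pi_2n)$, so a split is made whenever $|\theta|>n\zeta$. For large $C_*$, this covers the alternative $|\theta|\ge ck$ of Lemma 1.

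Otherwise $|\theta|\le n\zeta$ and $\Gamma\ge c\Delta$, so $\lambda n$ is of order $\Gamma/n$. By (2), the expressions in parentheses in (9) and (10) are arbitrarily small multiples of $\Gamma$ when $C_*$ is large. Since $Nz=\lambda(d^\top z)d+2Wd$ and $d^\top z=2\pi_1\pi_2n$, Lemma 3 applies. The total failure probability is at most $C/\Delta^2$, because $\Delta\le n$. ∎

## Appendix C: Proof of Theorem 1

*Part (a).* Choose coordinates in which the first $\nu$ channels have the same covariance in both classes. Split $X$ into the corresponding blocks $X'$ and $X''$. Then $X'$ is independent of $z$, and it has rank $n$ almost surely.

Let $A$ be an independent $(p-\nu)\times\nu$ standard Gaussian matrix. Consider the data $(X',\,X''+tAX')$. For each value of $A$, this is an invertible mixing of the channels, so the spectrum is unchanged.

Given $X'$, the matrix $AX'$ has a nondegenerate Gaussian law. As $t\to\infty$, the law of $(z,\,X',\,X''/t+AX')$ therefore converges in total variation to that of $(z,X',AX')$. In the limit, $z$ is independent of the data, and every method has $\mathrm E|\hat z^\top z|\le\sqrt n$. For large $t$, the claimed bound thus holds on average over $A$, and hence for some $A$.

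*Part (b).* Let $m$ be the number of retained channels. On some subspace of dimension $p-\nu_\xi$, the quantity $(R(\boldsymbol a)-1)/(R(\boldsymbol a)+1)$ is everywhere at least $\xi$, or everywhere at most $-\xi$. This subspace meets the space of filters on the retained channels in dimension at least $m-\nu_\xi$. By the Courant–Fischer theorem, the reduced problem has

$$D\ge(m-\nu_\xi)\xi^2\ge(C-3)\,n^{3/4}\sqrt{\log n},$$

where $C$ is the constant in the hypothesis. It also has $k\ge n^{3/4}$. Thus $\Delta\ge(C-3)k^2n^{-5/4}\sqrt{\log n}$. For large $C$, this implies (2) and $\Delta\ge n^{1/4}$, and Proposition 1 applies. ∎

For Corollary 1, note that $\nu/p\to\alpha_*$. If $\alpha>\alpha_*$, then $\limsup\nu_\xi/p<\min(\alpha,1)$ for a small fixed $\xi$. Both class fractions exceed $1/4$ with probability tending to one.

## Appendix D: Proof of Theorem 2

Constants may now depend on $b$, $\omega$ and the bound on the $|\delta_i|$. Let $V$ be a uniformly random orthonormal basis of $K=\ker X$, with rows $y_j^\top$. Put

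$$T=V^\top\operatorname{diag}(z)V=\sum_jz_jy_jy_j^\top,$$

and let $t_1,\dots,t_k$ be its eigenvalues. By (3), $4\Gamma=\|T\|_F^2-k^2/n$.

*Step 1: The likelihood.* After mixing the channels, the density of $X$ is proportional to $\exp(-\frac12\sum_{i,j}(1-\delta_iz_j)X_{ij}^2)$. By the CS decomposition, the compression of $\operatorname{diag}(z)$ to $K^\perp$ has eigenvalues $-t_1,\dots,-t_k$, together with $n/2-k$ copies of each of $\pm1$. Denote the latter by $-t_{k+1},\dots,-t_p$.

Write $X=AU^\top$, where $U$ is an orthonormal basis of $K^\perp$. The Blaschke–Petkantschin formula [17, Thm. 7.2.1] states that Lebesgue measure on $X$ is proportional to $|\det A|^k\,dA\,dK$, with $dK$ uniform. So $K$ has density proportional to $e^{\ell(T)}$, with a constant independent of $z$, where

$$e^{\ell(T)}=\int_{\mathbb R^{p\times p}}|\det A|^k\exp\Big(-\frac12\sum_{i,l}(1+\delta_it_l)A_{il}^2\Big)dA. \tag{13}$$

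By the symmetry of the spectrum,

$$\ell(T)=\text{const}-\frac14\sum_i\sum_{l\le k}\log(1-\delta_i^2t_l^2)+\Psi(T). \tag{14}$$

Here $e^\Psi=\mathrm E|\det A|^k$, for independent centered Gaussian entries of variances $(1+\delta_it_l)^{-1}$. Given the other columns, $\det A$ is Gaussian, and its log-variance is $C$-Lipschitz in $t_l$. Hence $|\partial\Psi/\partial t_l|\le Ck$.

*Step 2: The size of $T$.* For uniform $K$, the matrix $T$ has the matrix beta density, proportional to $\det(I-T^2)^{(n-2k-2)/4}$ on $\|T\|<1$ [18]. Put $n'=n-2k-2-D\sim(1-\omega)n$. Expanding the logarithms in this density and in (14), the true density of $T$ is proportional to

$$\exp\big(-n'\|T\|_F^2/4-\mathcal R(T)+\Psi(T)-\Psi(0)\big)$$

on $\|T\|<1$. Here $\mathcal R\ge0$, and $\mathcal R\le Cn\operatorname{tr}T^4$ when $\|T\|\le1/2$. Also $|\Psi(T)-\Psi(0)|\le Ck^{3/2}\|T\|_F$.

Let $\mathrm P_0$ be the Gaussian law with density proportional to $e^{-n'\|T\|_F^2/4}$. Under $\mathrm P_0$, the norm $\|T\|_F$ has mean $(1+o(1))k/\sqrt{n'}$, and $\|T\|$ has mean $O(\sqrt{k/n})$. Both have deviation tails at most $2e^{-n't^2/4}$.

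Relative to $\mathrm P_0$, the normalizing constant of the true density is therefore at least $\exp(-Ck^{5/2}/\sqrt n)$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$\mathrm P(\mathcal E)\le\exp(Ck^{5/2}/\sqrt n)\,\mathrm P_0(\mathcal E)^{1/2}.$$

Since $k^{5/2}/\sqrt n=n^{3/4+o(1)}$, with probability tending to one

$$\|T\|\le n^{-1/20},\qquad\|T\|_F^2=\frac{(1+o(1))\,b^2}{1-\omega}\log n. \tag{15}$$

Condition on such a $T$, so that $V=OV_0$ as in Appendix B. Put $\varpi=\|T\|_F\sqrt{\log n}/n$. Then

$$\frac{4\Gamma/n}{2\varpi}\longrightarrow\frac{b\,\omega}{2\sqrt{1-\omega}}=\frac b{b_*}. \tag{16}$$

*Step 3: Extreme samples.* The class averages of $y_jy_j^\top$ are $(I\pm T)/n$. Hence

$$\phi_j=y_j^\top Ty_j-(\operatorname{tr}T+z_j\|T\|_F^2)/n$$

sums to zero in each class. We claim that, in each class,

$$\max_j(-z_j\phi_j)=(2+o(1))\varpi\quad\text{in probability}. \tag{17}$$

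Let $m\sim n/2$. Let $A$ be a symmetric $m\times m$ matrix of rank at most $k$, with $\|A\|\le n^{-1/20}$ and $\|A\|_F\sim\|T\|_F/2$. Write a uniform unit vector as $u=g/|g|$.

For bounded $s$, the form $g^\top(A-\frac{\operatorname{tr}A}mI)g$ has log-moment generating function $(1+o(1))s^2\|A\|_F^2$. Also $|g|^2\sim m$ outside probability $n^{-10}$. The Gärtner–Ellis theorem [19] then gives, for fixed $0<x\le3$,

$$\mathrm P\big(\pm(u^\top Au-\operatorname{tr}A/m)>x\varpi\big)=n^{-x^2/4+o(1)}. \tag{18}$$

Each $\phi_j$ has this form, so a union bound proves the upper bound in (17).

For the lower bound, reveal $\lfloor n/\log^2n\rfloor$ rows of one class in turn. Stop if a revealed row has $|\phi_j|>3\varpi$, or if the sum of the revealed $y_jy_j^\top$ exceeds $C/\log n$ in norm. By (18) and (12), stopping has probability $o(1)$.

Before stopping, the block $V'$ of unrevealed rows in the class is conditionally rotation invariant, and $\|V'^\top V'-I/2\|=o(1)$. The next $\phi_j$ has conditional mean $o(\varpi)$, and (18) applies with $A=V'TV'^\top$. For $x<2$, each step thus has conditional probability $n^{-x^2/4+o(1)}$ of giving $-z_j\phi_j>x\varpi$. Some step does so with probability tending to one, which proves (17).

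*Step 4: Part (a).* As in Appendix B, either Step 1 of the algorithm returns the correct split or $|\theta|\le n\zeta$. In the latter case $|y_j|^2=k/n+O(\zeta)$. Since

$$(Mz)_j=y_j^\top Ty_j-\tfrac{2k}nz_j|y_j|^2+\tfrac{k^2}{n^2}z_j,$$

we obtain, uniformly in $j$,

$$z_j(Nz)_j=4\Gamma/n+z_j\phi_j+o(1/n).$$

For $b>b_*$, this is at least $c\Gamma/n$ by (16) and (17).

Both $\Gamma$ and $\Gamma'$ are of order $\log n$. The expression in parentheses in (9) is $o(\log n)$ uniformly in $r$. Indeed, $\sigma_r\to0$ when $r\le n/\log^2n$, and $L_r=O(\log\log n)$ otherwise. Lemma 3 now gives exact recovery.

*Step 5: Curvature of the likelihood.* The Hessian of $\ell$ in $(t_1,\dots,t_k)$ is the covariance matrix of the variables $\frac12\sum_i\delta_iA_{il}^2$, $l\le k$, under the probability law proportional to the integrand of (13).

Condition on the last $p-k$ columns of $A$, with span $\mathcal W$, and on the components of the first $k$ columns orthogonal to $\mathcal W$. This fixes $\det A$. The components in $\mathcal W$ are then independent Gaussian vectors. Their covariances are $I+o(1)$ in operator norm when $\|T\|\le2n^{-1/20}$.

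The compression of $\operatorname{diag}(\delta_i)$ to $\mathcal W$ has squared Frobenius norm at least $D-2k$. So the $k$ variables are conditionally independent, each with variance at least $(1-o(1))D/2$. By the law of total covariance, the Hessian dominates $(1-o(1))(D/2)I$.

A symmetric convex function of the eigenvalues is convex in the matrix, and its gradient is obtained by differentiating in the eigenvalues [20]. Hence, for $\|T'\|\le2n^{-1/20}$,

$$\ell(T')-\ell(T)\ge\operatorname{tr}\Big[\Big(\frac D2T+\Xi\Big)(T'-T)\Big]+(1-o(1))\frac D4\|T'-T\|_F^2. \tag{19}$$

By (14), the matrix $\Xi$ depends only on $T$ and has eigenvalues $O(k+p|t_l|^3)$. Thus $\|\Xi\|_F\le n^{9/10+o(1)}$ by (15).

*Step 6: Part (b).* Choose $i$ with $z_i=1$ and $j$ with $z_j=-1$ attaining the maxima in (17), and exchange their labels. This replaces $T$ by

$$T'=T-2y_iy_i^\top+2y_jy_j^\top.$$

By (F1), with probability tending to one, the following hold for all such pairs:

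- $|y_i|^2$ and $|y_j|^2$ equal $(1+o(1))k/n$;
- $(y_i^\top y_j)^2\le Ck\log n/n^2$;
- $|\operatorname{tr}\Xi(T'-T)|\le C\|\Xi\|_F(\|T\|_F+\log n)/n=o(1)$.

In particular, $\|T'\|\le2n^{-1/20}$ and $\|T'-T\|_F^2=(8+o(1))k^2/n^2$. Substituting in (19),

$$\ell(T')-\ell(T)\ge D\big(\phi_j-\phi_i-8\Gamma/n\big)-o(\log n).$$

For $b<b_*$, the right side tends to $+\infty$ by (16) and (17). So the posterior probability of the true labels given $K$ tends to zero in probability.

An invariant method depends on the data only through $K$. For any $\varepsilon>0$, its success probability is at most $2\varepsilon$ plus the probability that this posterior exceeds $\varepsilon$. It therefore tends to zero. ∎
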